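# Two-Commodity Flow and Linear Programming: A Direct Reduction

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of Itai's theorem that real-valued two-commodity flow in a directed graph is polynomially equivalent to linear programming. After a standard preparation of the coefficients, one network replaces the chain of flow problems used in the original proof. The first commodity chooses the values of the variables, and the second fits into the remaining capacity exactly when these values satisfy the constraints. The same network serves for maximum flow, flow with requirements, and flow with lower and upper bounds. All eight problems of Itai's theorem are covered.

KEY WORDS AND PHRASES: directed network, linear inequalities, linear programming, polynomial reduction, two-commodity flow

## 1. *Introduction*

In a two-commodity flow problem, two kinds of goods travel through one network, each from its own source to its own terminal, and compete for the capacity of the edges. All the constraints are linear, so such a problem is a linear program. Itai [5, Theorem 3.1] proved a converse for directed networks: every linear program can be translated into a two-commodity flow problem in polynomial time. That theorem is our subject. The results of [5] on undirected networks are independent of it and are not treated here.

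Itai first brings the coefficients into $\{-1,0,1\}$. Five further reductions lead through networks with pairs of edges of equal flow, edges reserved for one commodity, lower bounds, and requirements, and end with maximum flow. Ding, Kyng, and Zhang [2] refined this chain and obtained, for polynomially bounded programs, a nearly linear time reduction which tolerates approximate solutions. De Loera and Onn [1] took another route. By successive encodings in three-way transportation polytopes, they represented every rational polytope as a two-commodity transportation polytope.

Since Khachiyan [6] showed that linear programming is solvable in polynomial time, the bare equivalence can also be obtained by solving the given instance. That argument rests on a harder theorem and gives no translation. We use no algorithm for linear programming.

Much of the length of the proofs in [2, 5] comes from introducing special kinds of edges which later steps must remove. We avoid such edges by encoding inequalities instead of equations. A variable is represented by the flow of the first commodity along a path, so conservation alone makes its copies equal. An inequality says that certain edges of these paths have enough unused capacity between them, and the second commodity tests this by passing through them.

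The layout of the network comes from Even, Itai, and Shamir [3], who reduced satisfiability to *integer* two-commodity flow using two paths for each variable and a vertex for each clause. Our contribution is to observe that, with suitable capacities, this layout expresses linear inequalities over the *reals* and so replaces the whole chain. In a similar spirit, Průša and Werner [7] showed that the linear relaxations of several NP-hard problems are as hard as linear programming.

Section 2 contains the algebraic preparation, which is known and is proved for completeness. Section 3 contains the network and the theorem.

## 2. *Linear Systems*

2.1 DEFINITIONS. Input numbers are integers written in binary, and variables are real. (Rational variables give the same answers, since a solvable linear system with integer data has a rational solution.) We write $X\propto Y$ if $X$ has a polynomial time many-one reduction to $Y$. Two problems are *polynomially equivalent* if each reduces to the other.

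Each of the following problems asks whether some vector $x\ge 0$ satisfies the stated conditions.

(1) LP: $Ax\le b$ and $cx\ge K$.

(2) LI: $Ax\le b$.

(3) LE: $Ax=b$.

(4) $[-1,1]$LE: $Ax=b$, where all entries of $A$ and $b$ lie in $\{-1,0,1\}$.

Appending the row $-cx\le -K$ shows that LP $\propto$ LI. Adding a slack variable to each row shows that LI $\propto$ LE.

2.2 SMALL COEFFICIENTS AND BOUNDED SOLUTIONS. Large coefficients are removed by repeated doubling, as in [1].

LEMMA 2.1. *LE $\propto[-1,1]$LE.*

PROOF. Add a variable $x_0$ with the equation $x_0=1$, and put $a_{i0}=-b_i$. The given equations become $\sum_{j\ge0}a_{ij}x_j=0$. For each $j$, write $y_{j0}$ for $x_j$ and add nonnegative variables subject to

$$z_{jk}=y_{jk},\qquad y_{j,k+1}=y_{jk}+z_{jk}\qquad(k=0,1,\dots),$$

until there is a variable $y_{jk}$ for every binary position $k$ used in column $j$. Every $x\ge0$ extends uniquely to a solution of these equations, namely $y_{jk}=2^kx_j$ and $z_{jk}=2^kx_j$.

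Now replace each term $a_{ij}x_j$ by the equal expression $\operatorname{sign}(a_{ij})\sum_k y_{jk}$, where $k$ runs over the positions of the ones in the binary expansion of $|a_{ij}|$. All coefficients and right-hand sides then lie in $\{-1,0,1\}$, and the construction takes polynomial time. Q.E.D.

Capacities are finite, so we also need the usual bound on a basic solution.

LEMMA 2.2. *A solvable instance of $[-1,1]$LE with $n$ variables has a solution in which every $x_j\le n!$.*

PROOF. Take a solution $x$ with the least number $r$ of positive coordinates. We may assume $r>0$. The corresponding columns of $A$ are independent. Otherwise $Az=0$ for some $z$ which is supported on these coordinates and has a negative entry, and moving from $x$ in the direction $z$ until a coordinate vanishes would decrease $r$.

The positive coordinates therefore solve a nonsingular $r\times r$ subsystem. By Cramer's rule, each is a quotient of two determinants with entries in $\{-1,0,1\}$. The numerator has absolute value at most $r!$, and the denominator is a nonzero integer. Q.E.D.

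## 3. *Directed Two-Commodity Flow*

3.1 DEFINITIONS. A *network* is a directed graph with a capacity $u(e)\ge0$ on each edge, sources $s_1,s_2$, and terminals $t_1,t_2$. A *flow* is a pair of nonnegative functions $f_1,f_2$ on the edges such that:

(a) $f_1(e)+f_2(e)\le u(e)$ for every edge $e$. If equality holds, $e$ is *saturated*.

(b) For $h=1,2$, the function $f_h$ is conserved at every vertex other than $s_h$ and $t_h$.

The value $F_h$ is the net amount of $f_h$ leaving $s_h$, which equals the net amount entering $t_h$. The flow problems of [5] are listed below. Maximum flow, like LP, is stated with a threshold.

(5) 2CF: Is there a flow with $F_1+F_2\ge K$?

(6) 2CFR: Is there a flow with $F_1\ge R_1$ and $F_2\ge R_2$?

(7) $(l,u)$2CF: Is there a flow with $f_1(e)+f_2(e)\ge l(e)$ on every edge?

(8) Homologous flow: Is there a single-commodity flow $f$ from $s$ to $t$, with $l(e)\le f(e)\le u(e)$ on every edge, such that $f(e)=f(e')$ for each of certain given *homologous* pairs $e,e'$? Here $u(e)=\infty$ is allowed.

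3.2 THE NETWORK. Consider a system

$$Ax\le b,\qquad 0\le x_j\le U\quad(j=1,\dots,n),\tag{$*$}$$

where $A$ is an $m\times n$ matrix with entries in $\{-1,0,1\}$, $b$ is an integer vector, and $U$ is a positive integer. Let $p_i$ be the number of entries $+1$ in row $i$, and put

$$d_i=\max\{0,\;p_iU-b_i\},\qquad D=d_1+\dots+d_m .$$

Start with distinct vertices $s_1,t_1,s_2,t_2,v_1,\dots,v_n,w_1,\dots,w_m$, and proceed in two steps (see Figure 1).

*Step 1 (variables).* For each $j$, add the edge $(s_1,v_j)$ and two directed paths $P_j^+$ and $P_j^-$ from $v_j$ to $t_1$, each with its own new inner vertices. If column $j$ has $k$ entries $+1$, give $P_j^+$ exactly $2k+2$ edges, and assign its edges number $2,4,\dots,2k$ to these entries, one to each. Build $P_j^-$ in the same way from the entries $-1$. The edge $g_{ij}$ assigned to $a_{ij}$ is called a *gate of row $i$*.

*Step 2 (inequalities).* For each $i$, add the edge $(w_i,t_2)$. For each gate of row $i$, add an edge from $s_2$ to its tail and an edge from its head to $w_i$.

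The edge $(w_i,t_2)$ has capacity $d_i$. All other edges have capacity $U$.

```
                       s2         w_i ----> t2
                       |           ^    d_i
                       v   g_ij    |
             +--> ... -o==========>o--> ... --+     P_j^+ carries x_j
             |                                v
   s1 ----> v_j                               t1
             |                                ^
             +--------------> ... ------------+     P_j^- carries U - x_j
```

FIG. 1. The two paths of the variable $x_j$, with the gate of an entry $a_{ij}=1$.

In any flow, *the first commodity avoids the edges of Step 2*. Indeed, it is conserved at $s_2$, which no edge enters, at $t_2$, which no edge leaves, and at each $w_i$, whose only exit leads to $t_2$. Likewise, the second commodity avoids the edges $(s_1,v_j)$, because no edge enters $s_1$.

Thus $F_1$ is the total flow on the edges $(s_1,v_j)$ and is at most $nU$, while $F_2$ is the total flow on the edges $(w_i,t_2)$ and is at most $D$. The following conditions on a flow are therefore equivalent:

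(i) $F_1+F_2\ge nU+D$.

(ii) $F_1\ge nU$ and $F_2\ge D$.

(iii) All edges $(s_1,v_j)$ and $(w_i,t_2)$ are saturated.

We call a flow *full* if it satisfies them.

LEMMA 3.1. *The system $(*)$ has a solution if and only if its network has a full flow.*

PROOF. For $x\in[0,U]^n$, let $f^x$ be the flow of the first commodity which sends $U$ units to each $v_j$, and from there $x_j$ units along $P_j^+$ and $U-x_j$ units along $P_j^-$. The capacity which it leaves unused on $g_{ij}$ is $U-x_j$ if $a_{ij}=1$, and $x_j$ if $a_{ij}=-1$. The total unused capacity on the gates of row $i$ is therefore

$$r_i(x)=p_iU-(Ax)_i .$$

Since $r_i(x)\ge0$, the definition of $d_i$ gives

$$r_i(x)\ge d_i\quad\Longleftrightarrow\quad (Ax)_i\le b_i.\tag{$**$}$$

Suppose that $x$ solves $(*)$, and let $f_1=f^x$. By $(**)$, we can divide $d_i$ among the gates of row $i$ so that no gate receives more than its unused capacity. Send each share, as second commodity, from $s_2$ directly to the tail of its gate, through the gate to $w_i$, and on to $t_2$. No share exceeds $U$, so all capacities are respected. The resulting flow is full.

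Conversely, let $(f_1,f_2)$ be a full flow. Since $f_1$ avoids the edges of Step 2, conservation makes it constant along each path $P_j^\pm$. It brings $U$ units to each $v_j$. Hence $f_1=f^x$, where $x_j\in[0,U]$ is its value on $P_j^+$.

The vertex $w_i$ receives $d_i$ units of the second commodity, all from the heads of the gates of row $i$. The only edge entering the head of a gate is the gate itself. These gates therefore carry at least $d_i$ units of the second commodity in total, so $r_i(x)\ge d_i$. By $(**)$, $x$ solves $(*)$. Q.E.D.

COROLLARY 3.2. *$[-1,1]$LE reduces in polynomial time to each of 2CF, 2CFR, and $(l,u)$2CF.*

PROOF. Write each equation as two opposite inequalities, and take $U=n!$, a number of $O(n\log n)$ bits. By Lemma 2.2, the resulting system $(*)$ is solvable exactly when the given instance is. Its network can be built in polynomial time, and by Lemma 3.1 it remains to ask for a full flow.

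In form (i) this is an instance of 2CF, and in form (ii) an instance of 2CFR. In form (iii) it is an instance of $(l,u)$2CF, with $l=u$ on the edges named there and $l=0$ elsewhere. Q.E.D.

3.3 HOMOLOGOUS FLOW. The reduction above has no need of homologous edges, but they appear in the statement of Itai's theorem. The following construction is a trimmed version of those in [2, 5].

LEMMA 3.3. *$[-1,1]$LE $\propto$ homologous flow.*

PROOF. After negating equations where necessary, assume $b\ge0$. Take vertices $s,t,w_1,\dots,w_m$. For each $a_{ij}=1$ add an edge from $s$ to $w_i$, and for each $a_{ij}=-1$ add an edge from $w_i$ to $t$, all with bounds $(0,\infty)$. For each $i$ add one more edge from $w_i$ to $t$, with bounds $(b_i,b_i)$.

List the edges arising from column $j$, and declare consecutive ones homologous. This says that they carry a common amount $x_j\ge0$. Conservation at $w_i$ is then precisely the $i$th equation. Parallel edges can be removed by subdivision. Q.E.D.

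3.4 THE EQUIVALENCE. We can now close the circle of reductions.

THEOREM 3.1 (Itai). *The problems LP, LI, LE, $[-1,1]$LE, homologous flow, $(l,u)$2CF, 2CFR, and 2CF are polynomially equivalent.*

PROOF. Section 2 gives LP $\propto$ LI $\propto$ LE $\propto[-1,1]$LE. By Corollary 3.2 and Lemma 3.3, the last problem reduces to each of the four flow problems.

Each flow problem is, by its definition, a system of polynomially many linear equations and inequalities in the nonnegative edge flows. Omit infinite bounds, write each equation as two inequalities, and take $c=0$ and $K=0$. The result is an instance of LP. Q.E.D.

*Notes.* (1) The network of Section 3.2 is acyclic. If $A$ has $N$ nonzero entries, it has $4N+5n+m$ edges. A solution of $(*)$ is read directly from a full flow, on the paths $P_j^+$.

(2) The theorem holds for any larger number of commodities, since the extra ones may be given isolated sources and terminals.

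(3) Lemma 3.1 remains true for integer solutions and integer flows, because the shares can be chosen integral when $x$ is. With $U=1$ and one inequality for each clause of a Boolean formula, one recovers essentially the NP-completeness proof of [3].

(4) A nearly full flow gives a nearly feasible solution. Suppose that a flow, obeying capacities and conservation exactly, has $F_1+F_2\ge nU+D-\varepsilon$. Let $x_j$ be the value of $f_1$ on $P_j^+$. Let $\delta_j$ and $\eta_i$ be the unused capacities of $(s_1,v_j)$ and $(w_i,t_2)$, so that $\sum_j\delta_j+\sum_i\eta_i\le\varepsilon$. The path $P_j^-$ now carries $U-x_j-\delta_j$ units of the first commodity, and the count in Lemma 3.1 gives

$$p_iU-b_i-\eta_i\;\le\; d_i-\eta_i\;\le\; p_iU-(Ax)_i+\sum_j\delta_j .$$

Hence $(Ax)_i\le b_i+\varepsilon$ for every row of $(*)$. The analysis in [2] also allows small violations of capacity and conservation, which we do not consider.

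## 4. *Conclusions*

Two commodities suffice for linear programming because one can hold the variables while the other adds up unused capacities. Once the coefficients are small and the variables bounded, the reduction rests on the single identity $r_i(x)=p_iU-(Ax)_i$. Table I compares it with the earlier ones. Those of [1, 2] establish additional properties, as described in the introduction. All four concern directed networks; for undirected ones, two-commodity flow obeys the max-flow min-cut theorem of Hu [4].

TABLE I. FROM SMALL COEFFICIENTS TO TWO COMMODITIES

| Proof | Intermediate constructions |
|---|---|
| Itai [5] | homologous flow; selective flow; flow with lower bounds; flow with requirements |
| De Loera and Onn [1] | three-way arrays with plane sums and entry bounds; three-way arrays with line sums |
| Ding, Kyng, and Zhang [2] | two forms of homologous flow; selective flow; fixed flow; flow with requirements |
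| Section 3.2 | none |
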